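\documentclass[12pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\swapnumbers
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{proposition}{section}

\def\mC{\mathcal{C}}
\def\mF{\mathcal{F}}
\def\mS{\mathcal{S}}
\def\mO{\mathcal{O}}
\def\mM{\mathcal{M}}
\def\DD{\mathbb{D}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\KL{\operatorname{KL}}

\title{Almost exchangeable margins of copulas\\ and of shock models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}. We determine how large an almost exchangeable group of components a high-dimensional copula must contain. For $\eps>0$ and $d$ sufficiently large, every $d$-dimensional copula has a margin of dimension at least $c\eps^4\log d$ that is within $\eps$, uniformly over all boxes, of the copula of a conditionally i.i.d.\ sequence. This is a theorem of de Finetti type in which no symmetry is assumed. For each fixed small $\eps$ the order $\log d$ is optimal, and the extremal example is a shock model whose shocks act in separate periods of time. We also find the sharp order, again for fixed small $\eps$, for the classical families of shock models. With asymmetry measured in the supremum norm, the guaranteed dimension of an $\eps$-exchangeable margin is $\exp(\Theta((\log d)^{1/3}))$ for Marshall--Olkin copulas. It is $\exp(\Theta((\log d)^{1/2}))$ for models with one systemic shock, the multivariate versions of Marshall, maxmin and reflected maxmin copulas.

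\section{Introduction}

A copula describes the dependence among random variables separately from their individual distributions. When there are many variables, one usually divides them into groups and treats the members of each group as exchangeable, most often as conditionally i.i.d.\ given a common factor. It is therefore important to know how far a dependence structure can be from satisfying such an assumption.

Shock models are a natural source of non-exchangeable copulas. Each component is exposed to several independent shocks, some of which it shares with other components. Marshall and Olkin \cite{MaOl} treated exponential shocks, and Marshall \cite{M} allowed arbitrary distributions in the bivariate case; see \cite{SS} for higher dimensions. Maxmin copulas \cite{OR} and reflected maxmin copulas \cite{KO} arise when a systemic shock has opposite effects on two components.

The usual measure of asymmetry, $\mu_\infty$, is the largest change in the value of a copula that a permutation of its arguments can produce \cite{DKSU}. Its maximum is $\frac13$ in dimension two \cite{KM,N} and $\frac{d-1}{d+1}$ in dimension $d$ \cite{HS}. Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO} proved the sharp bivariate bound $\frac4{27}$ for Marshall and maxmin copulas, and $3-2\sqrt2$ for reflected maxmin copulas. They proposed such bounds as a guide to the choice of a model, and they observed that in the extremal models the shocks act in separate intervals. In high dimensions the maximum of $\mu_\infty$ is no longer a useful guide. We compute it in Proposition \ref{global} for shock models in which each component is the maximum of its shocks. It tends to $1$, and in odd dimensions it is attained in all the families of shock models considered here. The extremal example is merely the union of two exchangeable groups.

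This leads us to ask whether asymmetry can be present in \emph{every} group of components. For a family $\mF$ of $d$-dimensional copulas, let $\kappa_\eps(\mF)$ be the largest $k$ such that every member of $\mF$ has a $k$-dimensional margin with $\mu_\infty\le\eps$. We find its order of growth for the family $\mC_d$ of all copulas and for three families of shock models, defined in Section \ref{prelim}. For each fixed $0<\eps\le10^{-5}$, as $d\to\infty$,
\[
\begin{array}{ll}
\kappa_\eps(\mC_d)=\Theta(\log d) & \text{(all copulas)},\\[1mm]
\kappa_\eps(\mS_d)=\Theta(\log d) & \text{(general shock models)},\\[1mm]
\kappa_\eps(\mO_d)=\exp\big(\Theta((\log d)^{1/3})\big) & \text{(Marshall--Olkin copulas)},\\[1mm]
\kappa_\eps(\mM_d)=\exp\big(\Theta((\log d)^{1/2})\big) & \text{(one systemic shock)}.
\end{array}
\]
The implied constants depend on $\eps$, and we do not determine this dependence exactly.

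The main result is the lower bound in the first line, which we prove in a stronger form (Theorem \ref{main}). Among any $d$ continuous random variables there are at least $c\eps^4\log d$ whose copula is $\eps$-close to a conditionally i.i.d.\ one, provided that $d\ge d_0(\eps)$. The approximation holds on all boxes at once, including those that restrict every selected variable. In form the result resembles Milman's version of Dvoretzky's theorem \cite{Mi}, with margins in place of sections. The second line shows that general shock models, although less asymmetric than arbitrary copulas in dimension two, already give the worst possible order.

The closest earlier results concern subsequences. The subsequence principle of Aldous \cite{A} and the theorem of Berkes and P\'eter \cite{BP} extract almost exchangeable subsequences from infinite tight sequences. For finite families one can use Ramsey's theorem, as in \cite{TW} and \cite[Proposition 1.3]{DTV}. Together with compactness this shows that $\kappa_\eps(\mC_d)\to\infty$, but it does not identify the rate. Finite de Finetti theorems such as \cite{DF,DTV} assume exact or approximate symmetry from the outset. See also \cite{AL} for recent work on approximate independence of typical margins.

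Our method is to draw components at random from a distribution that minimizes a concave potential plus relative entropy. This is a variational form of the density increment arguments that produce good sets in stable graphs \cite{MS} and spread families in sunflower problems \cite{ALWZ}. We combine it with three standard tools: the duality between entropy inequalities and exponential moments, as used in \cite{BG}, Lindeberg's replacement method, and chaining.

Section \ref{prelim} contains the definitions and Section \ref{select} the selection method. Arbitrary copulas and general shock models are treated in Section \ref{general}, Marshall--Olkin copulas in Section \ref{secMO}, and models with one systemic shock in Section \ref{secM}. Section \ref{interp} interprets the extremal models. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{prelim}

We write $[d]=\{1,\dots,d\}$ and $\DD_k=\{1,2,4,8,\dots\}\cap[1,k]$. Logarithms are natural unless a base is shown. From now on the positive constants $c,c'$ and the constants implied by $O(\cdot)$ are absolute. They may change from one statement to another.

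A \emph{$d$-copula} $C$ is the distribution function of a vector $(U_1,\dots,U_d)$ with components uniform on $[0,1]$. For $K\subseteq[d]$ its \emph{margin} $C_K$ is the distribution function of $(U_i)_{i\in K}$. We put
\[
\mu_\infty(C)=\max_{u,\pi}|C(u)-C(u_\pi)|,
\]
where $u\in[0,1]^d$ and $u_\pi$ runs through the rearrangements of $u$. Passing to a margin cannot increase $\mu_\infty$. If $S,S'\subseteq K$ have the same size, then
\begin{equation}\label{diag}
\mu_\infty(C_K)\ge|C_S(u,\dots,u)-C_{S'}(u,\dots,u)|\qquad(0\le u\le1).
\end{equation}
For $\mF\subseteq\mC_d$ we define
\[
\kappa_\eps(\mF)=\min_{C\in\mF}\ \max\{|K|:\ \mu_\infty(C_K)\le\eps\}.
\]

We consider the copulas of the following vectors $(X_1,\dots,X_d)$. The shocks are always independent, and each $X_i$ is required to have a continuous distribution function.
\begin{description}
\item[($\mS_d$)] \emph{General shock models}: $X_i=\max\{Z_A:i\in A\}$, where $A$ runs through a family of subsets of $[d]$.
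\item[($\mO_d$)] \emph{Marshall--Olkin models}: the same, with each $-Z_A$ exponential with some rate $w_A$.
\item[($\mM_d$)] \emph{Models with one systemic shock $Z$} and idiosyncratic shocks $Y_i$: each $X_i$ is one of $\max\{Y_i,Z\}$, $\min\{Y_i,Z\}$ and $-\min\{Y_i,Z\}$.
\end{description}
The family $\mM_2$ contains the Marshall, maxmin and reflected maxmin copulas. Margins of a member of any of these families are of the same type.

It is convenient to describe members of $\mS_d$ by a schedule. Take continuous nondecreasing functions $H_A$ on $[0,T]$ with $H_A(0)=0$. Let $P(Z_A\le-t)=e^{-H_A(t)}$ for $0\le t\le T$, and spread the remaining mass of $Z_A$ uniformly over $[-T-1,-T]$. Thus $-Z_A$ is an arrival time with cumulative hazard $H_A$, and
\begin{equation}\label{schedule}
C(u)=\exp\Big(-\sum_A H_A\big(\max_{i\in A}t_i\big)\Big)
\quad\text{if}\quad u_i=\exp\Big(-\sum_{A\ni i}H_A(t_i)\Big).
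\end{equation}
A shock is \emph{active with hazard $\gamma$} in an interval if $H_A$ grows linearly by $\gamma$ there. Outside the intervals specified, $H_A$ does not grow.

We first extend the bound $\frac4{27}$ of \cite{KKMO} to all dimensions. The estimate is a logarithmic counterpart of the one in \cite{HS}.

\begin{proposition}\label{global}
For $d\ge2$,
\[
\max_{C\in\mS_d}\mu_\infty(C)=\frac{d-1}{d+1}\Big(\frac2{d+1}\Big)^{2/(d-1)}.
\]
For odd $d$ the maximum is attained in $\mO_d\cap\mM_d$.
\end{proposition}

\begin{proof}
Put $\ell(x)=-\log C(e^{-x_1},\dots,e^{-x_d})$. By independence, $\ell(x)=\sum_A\max_{i\in A}h_{A,i}(x_i)$, where the $h_{A,i}$ are nonnegative and nondecreasing and $\sum_{A\ni i}h_{A,i}(t)=t$. Hence
\[
\max_ix_i\le\ell(x)\le\sum_ix_i,\qquad \ell(y)\le\ell(x)+\sum_i(y_i-x_i)^+.
\]
If $y$ is a rearrangement of $x$, then $\sum(y_i-x_i)^+=\sum(x_i-y_i)^+\le d\,\ell(x)-\ell(y)$. So $\ell(y)\le\frac{d+1}2\ell(x)$, and $\mu_\infty(C)\le\max_{0\le t\le1}(t-t^{(d+1)/2})$, which is the stated value.

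It remains to obtain $\ell(x)=\gamma$ and $\ell(y)=\frac{d+1}2\gamma$ for any given $\gamma>0$. For $d=2n+1$, let the first $n+1$ components coincide and let the others be independent of them and of each other. Take $x=\gamma\one_{[n+1]}$ and $y=\gamma\one_{\{n+1,\dots,d\}}$. For $d=2n$, let $Z_{[n]}$ be active with hazard $\gamma/2$ in $[0,1]$, let $Z_{[n+1]}$ be active with hazard $\gamma$ in $[1,2]$, and give each of the last $n-1$ components a shock of its own. Take $x=\gamma\one_{[n]}+\frac\gamma2\one_{\{n+1\}}$ and $y=\frac\gamma2\one_{\{1\}}+\gamma\one_{\{n+1,\dots,d\}}$, and use \eqref{schedule}.
\end{proof}

We will also need an elementary estimate. If $0\le a_j\le b_j\le1$ and $\sum(b_j-a_j)\le\delta\sum a_j+\delta'$ with $\delta,\delta'\ge0$, then
\begin{equation}\label{product}
0\le\prod_j(1-a_j)-\prod_j(1-b_j)\le\delta+\delta'.
\end{equation}
Indeed, with $a=\sum a_j$ the difference is at most $\sum_j(b_j-a_j)\prod_{l\ne j}(1-a_l)\le(\delta a+\delta')\min\{1,e^{1-a}\}$.

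\section{Selection of components}\label{select}

Fix a vector $(U_1,\dots,U_d)$ with distribution function $C\in\mC_d$ on a probability space $(\Omega,P)$. For an interval $J\subseteq[0,1]$ and $\rho\in[0,\infty)^d$, define the following functions on $\Omega$:
\[
e_i(J)=\one\{U_i\notin J\},\qquad\lambda_\rho(J)=\sum_i\rho_ie_i(J).
\]
Given a probability vector $\nu$, we draw indices $I_1,\dots,I_k$ independently with law $\nu$. The symbols $\bP$ and $\bE$ refer to this drawing only. For a box $R=J_1\times\dots\times J_k$ put
\[
V_I(R)=\int\prod_{j}(1-e_{I_j}(J_j))\,dP,\qquad
V_\nu(R)=\int\prod_{j}(1-\lambda_\nu(J_j))\,dP.
\]
If the indices are distinct, $V_I$ is the measure of a margin of $C$. The measure $V_\nu$ has uniform one-dimensional margins. It is the law of $k$ variables that, given $\omega\in\Omega$, are i.i.d.\ with distribution $\sum_i\nu_i\delta_{U_i(\omega)}$.

We want a vector $\nu$ for which $V_I$ is close to $V_\nu$ and the indices are likely to be distinct. It will come from the next lemma. We write $\KL(\rho\|\nu)=\sum\rho_i\log(\rho_i/\nu_i)$.

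\begin{lemma}\label{gibbs}
Let $\Psi:[0,\infty)^d\to[0,\infty)$ be continuously differentiable, concave and nondecreasing in each coordinate, and let $\Psi\le B$ on probability vectors. Then there is a strictly positive probability vector $\nu$ with $\max_i\nu_i\le e^B/d$ such that
\begin{equation}\label{bregman}
\Psi(\nu)+\langle\nabla\Psi(\nu),\rho-\nu\rangle-\Psi(\rho)\le\KL(\rho\|\nu)
\end{equation}
for every probability vector $\rho$.
\end{lemma}

\begin{proof}
Let $\nu$ minimize $F(\rho)=\Psi(\rho)+\sum\rho_i\log(d\rho_i)$ over probability vectors. Since $t\log t$ has derivative $-\infty$ at $0$, the vector $\nu$ is strictly positive. Hence $\partial_i\Psi(\nu)+\log(d\nu_i)$ has a value $\theta$ that does not depend on $i$. Using this, we see that the right side of \eqref{bregman} minus its left side equals $F(\rho)-F(\nu)\ge0$.

By concavity, $\langle\nabla\Psi(\nu),\nu\rangle\le\Psi(\nu)-\Psi(0)\le\Psi(\nu)$. Averaging the definition of $\theta$ with respect to $\nu$ therefore gives $\theta\le F(\nu)$. Comparison with the uniform vector gives $F(\nu)\le B$. Finally, $\log(d\nu_i)\le\theta$ because $\partial_i\Psi\ge0$.
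\end{proof}

The second lemma replaces the factors of a product one at a time. The damping factor $\tau$ makes the individual errors small.

\begin{lemma}\label{replace}
Let $\eta_1,\dots,\eta_n,\lambda_1,\dots,\lambda_n:\Omega\to[0,1]$ be measurable, and let $L\ge1$. Put $\tau=\min\{1,L/\sum_j\lambda_j\}$ and
\[
g_j^0=\tau\prod_{l<j}(1-\eta_l)\prod_{l>j}(1-\lambda_l),\qquad
g_j^1=\tau\prod_{l<j}(1-\tau\eta_l)\prod_{l>j}(1-\tau\lambda_l).
\]
Then $0\le g_j^\sigma\le\tau$ and
\[
\Big|\int\prod_j(1-\eta_j)\,dP-\int\prod_j(1-\lambda_j)\,dP\Big|
\le e^{-L}+\max_{\sigma=0,1}\Big|\sum_j\int(\eta_j-\lambda_j)g_j^\sigma\,dP\Big|.
\]
\end{lemma}

\begin{proof}
Telescoping gives
\begin{align*}
\prod(1-\eta_j)&\ge\tau\prod(1-\eta_j)=\tau\prod(1-\lambda_j)-\sum(\eta_j-\lambda_j)g_j^0,\\
\prod(1-\eta_j)&\le\prod(1-\tau\eta_j)=\prod(1-\tau\lambda_j)-\sum(\eta_j-\lambda_j)g_j^1.
\end{align*}
Where $\tau=1$, the first terms on the right equal $\prod(1-\lambda_j)$. Where $\tau<1$, these two terms and $\prod(1-\lambda_j)$ all lie in $[0,e^{-L}]$.
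\end{proof}

The errors will be controlled by
\[
\Delta_m(\rho,J)=\int\frac{|\lambda_\rho(J)-\lambda_\nu(J)|}{\lambda_\nu(J)+1/m}\,dP .
\]

\begin{lemma}\label{moment}
Let $a,\beta,m,L>0$, and let $J_1,\dots,J_n$ be intervals such that
\[
\Delta_m(\rho,J_j)\le a\,(\beta+\KL(\rho\|\nu))
\]
for all $j$ and all probability vectors $\rho$. Let $p_1,\dots,p_n\in[k]$ be distinct. Suppose that the function $g_j$ on $\Omega$ depends on the drawing only through the $I_p$ with $p\notin\{p_j,\dots,p_n\}$, and that $0\le g_j\le4L/(1+m\lambda_\nu(J_j))$. Then
\[
Q=\sum_{j=1}^n\int\big(e_{I_{p_j}}(J_j)-\lambda_\nu(J_j)\big)g_j\,dP
\quad\text{satisfies}\quad
\bE\exp\Big(\pm\frac{mQ}{4La}\Big)\le e^{n\beta}.
\]
\end{lemma}

\begin{proof}
Condition on the indices on which $g_j$ may depend, and put $\xi_i=\pm\frac m{4La}\int(e_i(J_j)-\lambda_\nu(J_j))g_j\,dP$. Then $\sum\rho_i\xi_i\le\beta+\KL(\rho\|\nu)$ for every $\rho$. Taking $\rho_i$ proportional to $\nu_ie^{\xi_i}$ gives $\sum\nu_ie^{\xi_i}\le e^\beta$. Apply this successively for $j=n,\dots,1$.
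\end{proof}

\section{Arbitrary copulas and general shock models}\label{general}

We first choose a potential that controls all intervals. Its range has to be $O(k)$ for fixed accuracy. This is possible because the scale $m$ requires only about $m$ thresholds.

\begin{lemma}\label{balanced}
Let $0<\alpha\le1$ and $k\ge1$. There is a strictly positive probability vector $\nu$ with $\max_i\nu_i\le\exp(52k/\alpha^3)/d$ such that
\[
\Delta_m(\rho,J)\le102\,\alpha\,(m/k)^{1/4}\,(3+\KL(\rho\|\nu))
\]
for all $m\in\DD_k$, all nonempty intervals $J$ and all probability vectors $\rho$.
\end{lemma}

\begin{proof}
Put $\lambda^-_\rho(s)=\lambda_\rho([s,1])$ and $\lambda^+_\rho(s)=\lambda_\rho([0,1-s])$. Both are nondecreasing in $s$, and both have integral $s$ when $\rho$ is a probability vector. Let $\alpha_m=\alpha(m/k)^{1/4}$, and let $G_m$ be the set of multiples of $\alpha_m/m$ in $[0,1]$. Then $|G_m|\le2m/\alpha_m$. Apply Lemma \ref{gibbs} to
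\[
\Psi(\rho)=\sum_\pm\sum_{m\in\DD_k}\frac2{\alpha_m^2}\sum_{s\in G_m}\int\psi\big(m\lambda^\pm_\rho(s)\big)\,dP,
\qquad\psi(x)=\frac x{1+x}.
\]
Since $\psi\le1$, we have $\Psi\le8k\alpha^{-3}\sum_m(m/k)^{1/4}\le52k/\alpha^3$.

Fix $\rho$ and a sign, which we omit from the notation, and put $h=\KL(\rho\|\nu)$. For $x,y\ge0$,
\[
\psi(x)+\psi'(x)(y-x)-\psi(y)=\frac{(y-x)^2}{(1+x)^2(1+y)}\ge0.
\]
Take $x=m\lambda_\nu(s)$ and $y=m\lambda_\rho(s)$ with $s\in G_m$. By \eqref{bregman}, the integral of this expression is at most $\alpha_m^2h/2$. If $|y-x|>\alpha_m(1+x)$, then $|y-x|/(1+y)\ge\alpha_m/2$. So in all cases
\[
\frac{|y-x|}{(1+x)^2}\le\alpha_m+\frac2{\alpha_m}\cdot\frac{(y-x)^2}{(1+x)^2(1+y)},
\]
and the integral of the left side is at most $\alpha_m(1+h)$.

For arbitrary $s\in[0,1]$, take the largest $s_0\in G_m$ with $s_0\le s$. Passing from $s_0$ to $s$ increases the denominator, and it changes each of $x$ and $y$ by at most $\alpha_m$ in $L^1(P)$. Hence
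\begin{equation}\label{onescale}
\int\frac{m\,|\lambda_\rho(s)-\lambda_\nu(s)|}{(1+m\lambda_\nu(s))^2}\,dP\le\alpha_m(3+h)\qquad(0\le s\le1).
\end{equation}
For $0\le t\le1$ we have
\[
\frac1{t+1/m}\le8\sum_{m'\in\DD_m}\frac{m'}{(1+m't)^2},
\]
as is seen from the term with the largest $m'\le\min\{m,1/t\}$. Summing \eqref{onescale} over $m'\in\DD_m$, we obtain
\[
\int\frac{|\lambda_\rho(s)-\lambda_\nu(s)|}{\lambda_\nu(s)+1/m}\,dP\le\frac{8\alpha_m(3+h)}{1-2^{-1/4}}\le51\,\alpha_m(3+h).
\]
If $J$ has endpoints $s^-$ and $1-s^+$, then $\lambda_\rho(J)=\lambda^-_\rho(s^-)+\lambda^+_\rho(s^+)$ almost surely. Adding the estimates for the two signs proves the lemma.
\end{proof}

A direct union bound over boxes would lose too much, so we introduce a small class of boxes. Let $q\ge3$ be an integer and $k\ge q^9$. Divide $[k]$, regarded as a set of \emph{ranks}, into consecutive \emph{blocks}: first $q$ blocks of length $1$, then $q$ of length $2$, then $q$ of length $4$, and so on, stopping at $k$. A \emph{step box} is specified by
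\begin{itemize}
\item two permutations $\pi^\pm$ of $[k]$ that are increasing on each block, and
\item two nonincreasing sequences $(s^\pm_j)_{j\in[k]}$ of multiples of $1/(qk)$ in $[0,1]$ that are constant on each block.
\end{itemize}
Its side in coordinate $\pi^-(j)$ has left endpoint $s_j^-$, and its side in coordinate $\pi^+(j)$ has right endpoint $1-s_j^+$. A side whose endpoints are in the wrong order is empty.

Each coordinate $p$ thus has two ranks, $(\pi^-)^{-1}(p)$ and $(\pi^+)^{-1}(p)$. We call the smaller one its \emph{priority}. The \emph{$m$-trace} of a nonempty step box consists of the multiset of its sides, together with the set of coordinates of priority less than $2m$, their priorities and their sides. The following lemma is proved in the Appendix.

\begin{lemma}\label{steps}
\emph{(a)} Every nonempty closed box $R\subseteq[0,1]^k$ lies between two step boxes $R'\subseteq R\subseteq R''$ with $V_\nu(R'')-V_\nu(R')\le6/q$.

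\emph{(b)} For $m\in\DD_k$, the number $N_m$ of $m$-traces satisfies
\[
\log N_m=O\big(m\log(qk/m)+k^{1/4}\big).
\]
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $c'$ with the following property. Let $0<\eps\le\frac12$, $k\ge1$ and
\[
\log d\ge c'\,(\eps^{-4}k+\eps^{-13}).
\]
Then for every $d$-copula $C$ there are distinct indices $i_1,\dots,i_k$ and a probability vector $\nu$ such that
\[
\big|P\big((U_{i_1},\dots,U_{i_k})\in R\big)-V_\nu(R)\big|\le\eps
\qquad\text{for every box }R\subseteq[0,1]^k.
\]
In particular, the corresponding margin of $C$ has $\mu_\infty\le2\eps$.
\end{theorem}

\begin{proof}
Put $q=\lceil20/\eps\rceil$ and $L=\log q$. The conclusion passes to margins, so we may assume $k\ge q^9$; this accounts for the term $\eps^{-13}$. Take $\nu$ from Lemma \ref{balanced}, with $\alpha$ to be chosen, and put $a_m=102\,\alpha(m/k)^{1/4}$.

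Let $R=J_1\times\dots\times J_k$ be a nonempty step box. Order its coordinates by increasing priority, breaking ties by their numbers. Apply Lemma \ref{replace}, in this order, to $\eta_p=e_{I_p}(J_p)$ and $\lambda_p=\lambda_\nu(J_p)$. For $m\in\DD_k$, let $Q^\sigma_m(R)$ be the part of the resulting sum that comes from coordinates with priority in $[m,2m)$. It has at most $2m$ terms, and
\begin{equation}\label{chain}
|V_I(R)-V_\nu(R)|\le\frac1q+\sum_{m\in\DD_k}\max_\sigma|Q_m^\sigma(R)|.
\end{equation}

Suppose that $p$ has priority at least $m$, and that $J_p$ has endpoints $s^-$ and $1-s^+$. At least $m$ sides have left endpoint at least $s^-$, and at least $m$ sides have right endpoint at most $1-s^+$. Hence
\[
\sum_l\lambda_l\ge m\max\{\lambda_\nu^-(s^-),\lambda^+_\nu(s^+)\}\ge\frac{m\lambda_p}2,
\qquad\text{so}\qquad \tau\le\frac{4L}{1+m\lambda_p}.
\]
The function $g_p^\sigma$ involves only the indices drawn for earlier coordinates. Lemma \ref{moment} therefore gives
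\[
\bE\exp\Big(\pm\frac{m\,Q_m^\sigma(R)}{4La_m}\Big)\le e^{6m}.
\]

The formulas for $\tau$ and $g_p^\sigma$ show that the random variable $Q_m^\sigma(R)$ depends on $R$ only through its $m$-trace. Indeed, the later coordinates enter only through the multiset of their sides. By Jensen's inequality,
\[
\bE\max_{R,\sigma}|Q_m^\sigma(R)|\le\frac{4La_m}m\,\big(6m+\log(4N_m)\big).
\]
By Lemma \ref{steps}(b), the sum of these expectations over $m$ is
\[
O(L\alpha)\sum_{m\in\DD_k}\Big((m/k)^{1/4}\log(qk/m)+m^{-3/4}\Big)=O(\alpha\log^2q).
\]
Choose $\alpha=c\eps/\log^2q$, with $c$ so small that this is at most $\eps/8$. By Markov's inequality, with probability at least $\frac34$ the sum in \eqref{chain} is at most $\eps/2$ for all nonempty step boxes. Both measures vanish on empty boxes. On this event Lemma \ref{steps}(a) gives
\[
|V_I(R)-V_\nu(R)|\le\frac7q+\frac\eps2\le\eps
\]
for every box $R$.

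Finally, $52k/\alpha^3=O(k\eps^{-3}\log^6q)=O(k\eps^{-4})$. The probability that two of the indices coincide is at most $k^2\max_i\nu_i$, which is at most $\frac14$ if $c'$ is large enough. So some drawing has distinct indices and satisfies the estimate. The last assertion follows because $V_\nu$ is exchangeable.
\end{proof}

The next example shows that the logarithm cannot be improved. It is related to the product construction of families without sunflowers in \cite{ER}.

\begin{example}\label{tree}
Let the components be the $2^T$ leaves of a binary tree of depth $T$. To each vertex at depth $t\in[T]$ assign a shock that hits the leaves below it and is active in $[t-1,t]$ with hazard $1/T$. Let $C\in\mS_{2^T}$ be the copula of this model. We claim that
\begin{equation}\label{treebound}
\mu_\infty(C_K)\ge\frac k{60\,T}\qquad\text{whenever $|K|=k\le T$ and $4$ divides $k$.}
\end{equation}

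For a set $S$ of leaves, let $f_t(S)$ count the vertices at depths $1,\dots,t$ that have a leaf of $S$ below them. We count each leaf as lying below itself. By \eqref{schedule},
\[
C_S(u,\dots,u)=e^{-f_t(S)/T}\qquad\text{for }u=e^{-t/T}.
\]
Let $b(t)$ be the number of vertices at depth $t$ with a leaf of $K$ below them, and put $E(t)=f_t(K)-t=\sum_{s=1}^t(b(s)-1)$. Since $E(T)\ge k-1$, there is a first $t$ with $E(t)\ge k/4$. Then $b(t-1)\le E(t-1)+1\le k/4$. Hence $b(t)\le k/2$ and $E(t)\le k$. Consequently, some $S\subseteq K$ of size $k/2$ has $f_t(S)=f_t(K)\le2T$.

Now split $K$ into its left half and its right half, in the planar order of the leaves. At each depth at most one vertex has leaves from both halves below it. So one of the halves, say $S'$, satisfies
\[
f_t(S')\le t+\tfrac12E(t)\le f_t(S)-\tfrac k8.
\]
By \eqref{diag}, $\mu_\infty(C_K)\ge e^{-2}(e^{k/(8T)}-1)\ge k/(60T)$.
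\end{example}

\begin{theorem}\label{thmS}
For $0<\eps\le\frac1{100}$ and $d\ge d_0(\eps)$,
\[
c\,\eps^4\log d\le\kappa_\eps(\mC_d)\le\kappa_\eps(\mS_d)\le100\,\eps\log d.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Theorem \ref{main}, and the second from $\mS_d\subseteq\mC_d$. For the third, take a $d$-dimensional margin of Example \ref{tree} with $T=\lceil\log_2d\rceil$. For large $d$ the number $k=4\lceil16\eps T\rceil$ is at most $T$ and at most $100\,\eps\log d$. By \eqref{treebound}, every margin of dimension at least $k$ has $\mu_\infty>\eps$.
\end{proof}

\begin{remark}
Repeated application of Theorem \ref{main} shows that, for $d\ge d_0(\eps)$, all but $\sqrt d$ components of any $d$-copula can be partitioned into groups of size at least $c\eps^4\log d$, each of which is conditionally i.i.d.\ up to $\eps$ on boxes. Boxes cannot be replaced by arbitrary Borel sets, even for $k=2$. If $U$ is uniform and $U_i=U+i/(2d)$ modulo $1$, then the laws of $(U_i,U_j)$ and $(U_j,U_i)$ are mutually singular for all $i\ne j$.
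\end{remark}

\section{Marshall--Olkin copulas}\label{secMO}

For a Marshall--Olkin model put $w(i)=\sum_{A\ni i}w_A$. Its copula is given by $C(e^{-x_1},\dots,e^{-x_d})=e^{-\ell(x)}$, where
\[
\ell(x)=\sum_Aw_A\max_{i\in A}\frac{x_i}{w(i)}.
\]
We write $f(S)=\sum_{A\cap S\ne\emptyset}w_A$ for the total rate of the shocks that hit $S$. Since $\ell$ is homogeneous, it will suffice to control the copula at about $\log k$ thresholds. This is much cheaper than controlling all boxes.

\begin{lemma}\label{fewlevels}
Let $0<\delta\le\frac12$ and $\log d\ge c'\delta^{-3}\log^3(2k)$. For every $d$-copula $C$ there is a set $K$ of size $k$ such that
\[
|C_S(u,\dots,u)-C_{S'}(u,\dots,u)|\le\delta
\]
whenever $S,S'\subseteq K$ have the same size and $u=e^{-1/m}$ with $m\in\DD_k$.
\end{lemma}

\begin{proof}
Put $L=\log(4/\delta)$, $\alpha=\delta/(96L)$, $\beta=\log(2k)$ and $J_m=[0,e^{-1/m}]$. Apply Lemma \ref{gibbs} to
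\[
\Psi(\rho)=\frac{4\beta}{\alpha^2}\sum_{m\in\DD_k}\int\log\big(1+k\lambda_\rho(J_m)\big)\,dP.
\]
On probability vectors this is $O(\delta^{-3}\log^3(2k))$. With $z=(1+k\lambda_\rho(J_m))/(1+k\lambda_\nu(J_m))$, inequality \eqref{bregman} gives
\[
\int(z-1-\log z)\,dP\le\frac{\alpha^2}{4\beta}\KL(\rho\|\nu).
\]
From $z-1-\log z\ge(z-1)^2/(2\max\{1,z\})$ we get $|z-1|\le\alpha+\frac4\alpha(z-1-\log z)$. Therefore, for $n\le k$,
\[
\Delta_n(\rho,J_m)\le\int|z-1|\,dP\le\frac\alpha\beta\,(\beta+\KL(\rho\|\nu)).
\]

Fix $m$ and a set of $n\ge1$ coordinates in $[k]$. Apply Lemma \ref{replace} to these coordinates, all with the side $J_m$. Here $\tau\le4L/(1+n\lambda_\nu(J_m))$. By Lemma \ref{moment}, used with $n$ in place of $m$, each of the two resulting sums $Q$ satisfies
\[
\bP(|Q|>24L\alpha)\le2e^{-5n\beta}=2(2k)^{-5n}.
\]
The probability that any of these events occurs is at most $\sum_{n\ge1}4k^{n+1}(2k)^{-5n}\le\frac4{31}$. If $c'$ is large, the drawn indices are distinct with probability at least $\frac12$. So there is a set $K$ of size $k$ for which every value $C_S(e^{-1/m},\dots,e^{-1/m})$ is within $e^{-L}+24L\alpha=\delta/2$ of $\int(1-\lambda_\nu(J_m))^{|S|}\,dP$.
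\end{proof}

\begin{example}\label{code}
Let $r$ be a large integer, and put $M=r^2$, $p=2^{6r}$ and $d=p^M=2^{6r^3}$. The components are $d$ words in $[p^2]^M$, with repetitions allowed. We choose them so that
\begin{equation}\label{nobox}
\text{no product of $M$ sets of at most $p$ letters contains $p^2M$ of the words.}
\end{equation}
Independent uniform words have this property with positive probability. Indeed, put $n=p^2M$. There are at most $2^n$ products, and each contains at least $n$ words with probability at most $\binom dnd^{-n}\le1/n!<2^{-n}$.

Let $w_1,\dots,w_M$ be proportional to $2^{-j/r}$ and have sum $1$. For each position $j$ and each letter $a$ there is an exponential shock of rate $w_j$, which hits the words whose $j$-th letter is $a$. Every component then has total rate $1$.
\end{example}

The proof of the following lemma is in the Appendix.

\begin{lemma}\label{obstruction}
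Let $r$ be sufficiently large. In Example \ref{code}, every set of at least $2^{81r}$ components contains subsets $S,S'$ of the same size with $f(S')>(1+10^{-4})f(S)$.
\end{lemma}

\begin{theorem}\label{thmO}
For $0<\eps\le10^{-5}$ and $d\ge d_0(\eps)$,
\[
\exp\big(c\,\eps\,(\log d)^{1/3}\big)\le\kappa_\eps(\mO_d)\le\exp\big(c'(\log d)^{1/3}\big).
\]
\end{theorem}

\begin{proof}
For the upper bound, take a $d$-dimensional margin of Example \ref{code}, with the least $r$ for which $2^{6r^3}\ge d$. For the sets in Lemma \ref{obstruction}, use \eqref{diag} with $u=e^{-1/f(S)}$. The difference exceeds $e^{-1}(1-e^{-10^{-4}})>10^{-5}$.

For the lower bound, let $\delta$ be a small absolute multiple of $\eps$, and let $k=\lceil\exp(c\eps(\log d)^{1/3})\rceil$. Since $e^{-t}-e^{-(1+\theta)t}\le\theta$ for $t,\theta\ge0$, it suffices to find $k$ components on which
\begin{equation}\label{ratio}
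\ell(x_\pi)\le(1+O(\delta))\,\ell(x)\qquad\text{for all $x$ and $\pi$.}
\end{equation}
Classify the components by the value of $\lfloor\log_{1+\delta}w(i)\rfloor$.

Suppose first that there are at least $\sqrt d$ classes. For large $d$ we can then choose $k$ components and number them so that $w(i+1)\ge(k/\delta)w(i)$. For $i<j$, the shocks common to $i$ and $j$ have total rate at most $w(i)\le\delta w(j)/k$. The inequality $\max z_i\ge\sum z_i-\sum_{i<j}\min\{z_i,z_j\}$ for nonnegative numbers gives $(1-\delta)\sum x_i\le\ell(x)\le\sum x_i$. This implies \eqref{ratio}.

Otherwise some class has at least $\sqrt d$ members. After rescaling the rates, $1\le w(i)\le1+\delta$ on this class. For $x$ supported on it we then have
\begin{equation}\label{layer}
\ell(x)\le\int_0^\infty f(\{i:x_i>t\})\,dt\le(1+\delta)\,\ell(x).
\end{equation}
If $c$ is small enough, Lemma \ref{fewlevels} applies to this class and gives a set $K$ of size $k$. Let $S,S'\subseteq K$ be nonempty and of the same size. Since $1\le\ell(\one_S)\le k$, there is $m\in\DD_k$ with $1\le\ell(\one_S)/m<2$. From
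\[
\big|e^{-\ell(\one_S)/m}-e^{-\ell(\one_{S'})/m}\big|\le\delta
\]
we obtain $\ell(\one_{S'})\le(1+O(\delta))\ell(\one_S)$. Hence $f(S')\le(1+O(\delta))f(S)$, and \eqref{ratio} follows from \eqref{layer}.
\end{proof}

\begin{remark}
Take sets of equal finite positive measure, and let the rates $w_A$ be the measures of the atoms they generate. The last part of the proof shows the following for $0<\delta\le\frac12$. Among any $\exp(c'\delta^{-3}\log^3(2k))$ such sets there are $k$ such that any two unions of equally many of them have the same measure up to a factor $1+\delta$. By Lemma \ref{obstruction}, the power $3$ of the logarithm is optimal for fixed $\delta\le10^{-4}$.
\end{remark}

\section{Marshall, maxmin and reflected maxmin copulas}\label{secM}

When there is only one systemic shock, each component is described by two monotone functions. Counting their possible shapes already gives the right order.

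\begin{lemma}\label{types}
Let $0<\delta\le\frac12$ and $\log d\ge c'\delta^{-1}\log^2(k/\delta)$. Every $C\in\mM_d$ has a $k$-dimensional margin with $\mu_\infty\le8\delta$.
\end{lemma}

\begin{proof}
At least a third of the components have the same one of the three forms, and we keep only these. Since $-\min\{Y_i,Z\}=\max\{-Y_i,-Z\}$, we may assume that they are all maxima or all minima. For $s\in[0,1]$ choose $\xi_i(s)\in[-\infty,\infty]$ with $P(X_i>\xi_i(s))=s$. The functions
\[
a_i(s)=P(Y_i>\xi_i(s)),\qquad b_i(s)=P(Z>\xi_i(s))
\]
are nondecreasing. Writing $a_i=a_i(s_i)$ and $b_i=b_i(s_i)$, the value of $C_K$ at $(1-s_i)_{i\in K}$ is
\begin{equation}\label{oneshock}
\Big(1-\max_{i\in K}b_i\Big)\prod_{i\in K}(1-a_i)
\qquad\text{or}\qquad
\int_0^1\prod_{i\in K:\,b_i>t}(1-a_i)\,dt,
\end{equation}
respectively. Both expressions are symmetric in the pairs $(a_i,b_i)$. Both are monotone in the $b_i$ and change by at most $\delta$ when each $b_i$ does. For the integral this is seen by shifting $t$.

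For each multiple $s$ of $\delta/k$ in $[0,1]$, round $b_i(s)$ down to a multiple of $\delta$. Round $a_i(s)$ down to the set $\{0\}\cup\{(\delta/k)(1+\delta)^j:j\ge0\}$. Call the resulting pair of sequences the type of $i$. Each sequence is nondecreasing, has at most $k/\delta+1$ terms, and takes values in a fixed set of size $O(\delta^{-1}\log(k/\delta))$. So there are at most $\exp(O(\delta^{-1}\log^2(k/\delta)))$ types, and some $k$ components have the same type.

Let $K$ consist of these components. Rounding each $s_i$ down to a multiple of $\delta/k$ changes $C_K$ by at most $\delta$. Rounding the $b_i$ changes \eqref{oneshock} by at most $\delta$, and rounding the $a_i$ changes it by at most $2\delta$ by \eqref{product}. The result is a symmetric function of $(s_i)_{i\in K}$ that is within $4\delta$ of $C_K$.
\end{proof}

\begin{example}\label{marshall}
Let the components be all $2^{r^2}$ words in $[2^r]^r$, and let $X_i=\max\{Y_i,Z\}$. Divide time into periods $(l,a)\in[r]\times[2^r]$, ordered lexicographically. In the first half of period $(l,a)$, the idiosyncratic shocks of the words with $l$-th letter $a$ are active with hazard $\gamma_l=2^{l-3r}$. In the second half, the systemic shock is active with hazard $1/(r2^r)$, which is at least $\gamma_l$.

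Fix $(l,a)$ and put $H=\sum_{l'<l}\gamma_{l'}\le\gamma_l$. Let $z\le1$ be the systemic hazard accumulated by the end of this period, and put $x=H+z\le2$. A word whose $l$-th letter exceeds $a$ reaches total hazard $x$ at the end of the period, with idiosyncratic part $h=H$. Every other word reaches it during the second half of the period, with idiosyncratic part $h=H+\gamma_l$. By \eqref{schedule}, a set $S$ of $n$ words of the same kind has
\[
C_S(e^{-x},\dots,e^{-x})=e^{-x-(n-1)h}.
\]
For $n=n_l=1+1/\gamma_l\le8^r$, the two possible values differ by at least $e^{-3}(1-e^{-1})>\frac1{50}$.

Suppose that $\mu_\infty(C_K)\le\frac1{50}$. By \eqref{diag}, there is no $(l,a)$ for which $K$ contains $n_l$ words of each kind. Taking a median of the $l$-th letters, we see that all but at most $2n_l$ words of $K$ have the same $l$-th letter. This holds for every $l$, and the words are distinct. Therefore $|K|\le2r8^r+1$.
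\end{example}

\begin{theorem}\label{thmM}
For $0<\eps\le\frac1{50}$ and $d\ge d_0(\eps)$,
\[
\exp\big(c\sqrt{\eps\log d}\,\big)\le\kappa_\eps(\mM_d)\le\exp\big(c'\sqrt{\log d}\,\big).
\]
The same bounds hold for the subfamily of Marshall models, in which $X_i=\max\{Y_i,Z\}$ for all $i$.
\end{theorem}

\begin{proof}
Use Lemma \ref{types} with $\delta=\eps/8$, and a $d$-dimensional margin of Example \ref{marshall} with $r=\lceil\sqrt{\log_2d}\,\rceil$.
\end{proof}

\section{Stochastic interpretation of the extremal models}\label{interp}

The approximating model in Theorem \ref{main} has a simple description. First observe the whole system. Then pick components independently according to the weights $\nu$ and record their values $U_i$. The common factor is thus the weighted empirical distribution of the system. The theorem says that one fixed selection of distinct components reproduces all box probabilities of this experiment up to $\eps$.

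Example \ref{tree} describes a hierarchy in which the largest units are exposed first, their subunits next, and individual components last. It uses $2d-2$ shocks, and each component is exposed to $\log_2d$ of them. Every large group is observed at some moment when it has split into many subunits but has not yet split into individuals. At that moment a sample spread over all the subunits is noticeably more at risk than a sample of the same size from one side of the hierarchy.

The timing is essential. Keep the same hierarchy, but let all the shocks be exponential, with any rates. By Theorem \ref{thmO}, the model then has $\eps$-exchangeable groups of size $\exp(c\eps(\log d)^{1/3})$. So the separation of shocks in time, which marks the extremal bivariate models in \cite{KKMO}, is also what makes this model extremal, in order of magnitude, among all $d$-copulas.

In the other two examples the obstruction comes from a range of scales. In Example \ref{code}, shocks with small rates become visible when many components are considered together. In Example \ref{marshall}, each order of magnitude of idiosyncratic hazard has its own timetable relative to the systemic shock. Any large group contains two substantial subgroups that follow different timetables on one of these scales.

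\section{Conclusion}

Every high-dimensional copula contains approximately conditionally i.i.d.\ groups of logarithmic size. For fixed small accuracy, shock models show that no larger order can be guaranteed, even for approximate exchangeability. Exponential shocks, or a single systemic shock, force much larger almost exchangeable groups, with exponents $\frac13$ and $\frac12$ respectively. The size of such groups therefore distinguishes families of shock models that the maximum of $\mu_\infty$ does not distinguish.

Three questions remain open. In Theorem \ref{thmS} the power of $\eps$ lies between $1$ and $4$, and we do not know its value. We have not determined the order of $\kappa_\eps$ for the family of all extreme-value copulas, which contains $\mO_d$. Finally, our choice of $\nu$ uses a global minimization of a function that need not be convex, and we do not give an efficient way to find the groups from data.

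\section*{Appendix: Proofs of technical lemmas}

\begin{proof}[Proof of Lemma \ref{steps}]
We say that the blocks of nominal length $2^r$ form generation $r$.

(a) Write the sides of $R$ as $[s^-_p,1-s^+_p]$. For each sign, sort the numbers $s_p^\pm$ in nonincreasing order. Replacing each of them by the maximum over its block gives a box contained in $R$. Replacing each by the minimum over its block gives a box containing $R$. The new values are constant on blocks, so the sorting permutations may be rearranged to increase on each block.

Fix a sign and a point of $\Omega$. Let $\overline\lambda_j$ and $\underline\lambda_j$ be the values of $\lambda_\nu^\pm$ at the maximum and the minimum over the block of rank $j$. They agree in generation $0$. In generation $r\ge1$ the differences telescope over the blocks. Moreover, generation $r-1$ has $q2^{r-1}$ ranks, and each of its values is at least as large as every value in generation $r$. Hence
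\[
\sum_{j\text{ in gen.\ }r}(\overline\lambda_j-\underline\lambda_j)
\le2^r\max_{j\text{ in gen.\ }r}\overline\lambda_j
\le\frac2q\sum_{j\text{ in gen.\ }r-1}\underline\lambda_j.
\]
Sum over $r$ and over both signs. For a side $J$ with endpoints $s^-$ and $1-s^+$ we have $\lambda_\nu(J)=\min\{1,\lambda_\nu^-(s^-)+\lambda_\nu^+(s^+)\}$ almost surely, and the minimum is not needed for the outer box. So \eqref{product} shows that the $V_\nu$-measures of the two boxes differ by at most $2/q$.

Now round the endpoints to multiples of $1/(qk)$, inwards for the inner box and outwards for the outer box. Since $V_\nu$ has uniform margins, this changes each measure by at most $2/q$.

(b) There are $n_0\le q\log_2(2k)$ blocks. The multiset of sides is determined by the two sequences $s^\pm$ and by the number of coordinates whose ranks lie in each ordered pair of blocks. These data can be chosen in at most $(qk+1)^{2n_0}(k+1)^{n_0^2}$ ways. Since $q\le k^{1/9}$, the logarithm of this number is $O(q^2\log^3k)=O(k^{1/4})$.

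Put $t=\min\{2m-1,k\}$, so that $m\le t\le2m$. Let $t_b$ be the number of ranks of block $b$ in $[t]$. A permutation that increases on blocks has at most $\binom kt\,t!/\prod_bt_b!$ possible restrictions to $[t]$. Let $r_0$ be the generation of rank $t$, and give each block $b$ of generation $r\le r_0$ the weight $\theta_b=2^{r-r_0-1}/q$. The weights have sum at most $1$, and
\[
\sum_{r<r_0}(r_0-r)\,q2^r\le2q(2^{r_0}-1)\le2t.
\]
By the multinomial theorem, $t!/\prod t_b!\le\prod\theta_b^{-t_b}\le(2q)^t4^t$. Thus each of $\pi^\pm$ has at most $(8eqk/m)^{2m}$ restrictions to $[t]$.

The two restrictions determine the coordinates of priority less than $2m$, of which there are at most $4m$, and their priorities. To determine their sides, it remains to specify the block of the second rank whenever that rank exceeds $t$. At most $2+\log_2(k/m)$ generations contain ranks greater than $t$, so there are at most $2qk/m$ choices for each coordinate. Altogether,
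\[
\log N_m\le8m\log(8eqk/m)+O(k^{1/4}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{obstruction}]
Let $K$ be a set of $k\ge2^{81r}$ components. For a shock $v=(j,a)$, let $w_v=w_j$ be its rate and let $\lambda_v$ be the fraction of $K$ that it hits. We write $w(G)$ for the total rate of a set $G$ of shocks. Since $1-2^{-1/r}\ge1/(2r)$, we have
\begin{equation}\label{tails}
\sum_{j'\ge j}w_{j'}\le2rw_j,\qquad w_j\ge\frac{2^{-r}}{2r}\ge4^{-r}.
\end{equation}
We will find a large subset of $K$ that avoids a substantial part of the shocks at one scale, and then use strict concavity.

\emph{Choice of a scale.} For $t>0$ put
\[
W(t)=\sum_{v:\,\lambda_v\le1/t}w_v\lambda_v.
\]
Then $W(t)\le\min\{1,p^2/t\}$. In each position fewer than $p$ letters have frequency greater than $1/p$. By \eqref{nobox}, at least half of the words of $K$ therefore contain a letter of frequency at most $1/p$. So $W(p)\ge4^{-r}/2$, that is, $\sqrt p\,W(p)\ge2^{r-1}$.

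The function $W$ is a left-continuous nonincreasing step function that vanishes for $t>k$. Hence $\sqrt t\,W(t)$ attains its maximum at some $y$. Put $W_0=W(y)$. The preceding bounds and maximality give
\begin{equation}\label{scale}
4^{r-1}\le y\le p^4,\qquad yW_0\ge1,\qquad W(4y)\le\frac{W_0}2,\qquad\int_0^yW(t)\,dt\le2yW_0.
\end{equation}
Let $G$ be the set of shocks with
\[
\frac1{4y}<\lambda_v\le\frac1y\qquad\text{and}\qquad w_v\ge\frac{W_0}{8r}.
\]
By \eqref{tails}, the positions with $w_j<W_0/(8r)$ have total weight at most $W_0/4$. In each position the frequencies have sum $1$. Thus $W_0/4\le\sum_{v\in G}w_v\lambda_v\le W_0$, and consequently
\[
w(G)\ge\frac{yW_0}4,\qquad\sum_{v\in G}\lambda_v\le8r.
\]

\emph{A subset that avoids many shocks.} Let $G_i$ be the set of shocks in $G$ that hit $i$. Averaged over $i\in K$, the size $|G_i|$ is at most $8r$, and $w(G_i)$ is at most $w(G)/y$. By Markov's inequality, at least half of the components in $K$ satisfy both $|G_i|\le32r$ and $w(G_i)\le w(G)/2$.

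Let $D$ be a uniformly random subset of $G$. For each such component $i$, we have $D\cap G_i=\emptyset$ with probability at least $2^{-32r}$. Given this, $w(D)\ge w(G\setminus G_i)/2\ge w(G)/4$ with probability at least $\frac12$, by symmetry. Averaging, we find a set $D\subseteq G$ and a set $K'\subseteq K$, hit by no shock in $D$, such that
\[
w(D)\ge\frac{yW_0}{16},\qquad|K'|\ge2^{-32r-2}k.
\]
In particular, $\zeta=y^2/|K'|\le2^{2-r}$.

\emph{Concavity.} For a probability vector $\rho$ on $K$, draw $N$ components independently with law $\rho$, where $N$ is Poisson with mean $y$. Let $S_\rho$ be the set of components drawn. If $\rho(v)$ is the $\rho$-mass of the components hit by $v$, then
\[
\Phi(\rho):=\bE f(S_\rho)=\sum_vw_v\big(1-e^{-y\rho(v)}\big).
\]
Let $\nu$ and $\nu'$ be uniform on $K$ and $K'$. By \eqref{scale},
\[
\Phi(\nu)\le\sum_vw_v\min\{1,y\lambda_v\}=\int_0^yW(t)\,dt\le2yW_0.
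\]
For $v\in D$ we have $y\nu(v)>\frac14$ and $\nu'(v)=0$. Therefore
\begin{align}
\Phi\Big(\frac{\nu+\nu'}2\Big)-\frac{\Phi(\nu)+\Phi(\nu')}2
&=\frac12\sum_vw_v\big(e^{-y\nu(v)/2}-e^{-y\nu'(v)/2}\big)^2\notag\\
&\ge\frac{(1-e^{-1/8})^2}{32}\,yW_0\ \ge\ 4\cdot10^{-4}\,yW_0.\label{gap}
\end{align}

Suppose now that $f(S')\le(1+\delta)f(S)$ for all $S,S'\subseteq K$ of equal size, where $\delta=10^{-4}$. Put
\[
\phi(n)=\min\{f(S):S\subseteq K,\ |S|=\min\{n,k\}\},\qquad\bar\phi=\bE\phi(N).
\]
The function $\phi$ is nondecreasing, with increments at most $1$. The expectation of $N-|S_\rho|$ is at most the expected number of coinciding pairs of draws, which is $\frac12y^2\sum_i\rho_i^2$. Hence
\[
\bar\phi-y^2\max_i\rho_i\le\Phi(\rho)\le(1+\delta)\bar\phi
\]
for every $\rho$. It follows that $\bar\phi\le2yW_0+\zeta$, and that the left side of \eqref{gap} is at most
\[
\delta\bar\phi+\zeta\le2\cdot10^{-4}\,yW_0+2\zeta.
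\]
Since $yW_0\ge1$ and $\zeta\le2^{2-r}$, this contradicts \eqref{gap} for large $r$.
\end{proof}

\end{document}
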